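# You Must Test What Narrow Rules Cannot Deduce: The Width of Logical Inference in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

DF-PC runs the PC algorithm but skips a conditional independence test (CIT) whenever inference rules supply its outcome. We ask how far better rules can take this strategy, for a faithful DAG on $m$ variables and an oracle tester. The answer is governed by the *width* of a rule, the number of alternatives in its conclusion.

For every $d\ge2$, we construct DAGs of in-degree $d$ on which every sound system of width less than $d$ leaves at least $2^{m-d}$ of PC's tests. This holds even if the system is given the outcome of every other query. On the same graphs, explicit rules of width $d$ leave only $O(m^{d+2})$ tests. On *all* DAGs of in-degree at most $d$, explicit rules of width $2d+2$ deduce every query with more than $d$ conditioning variables. Width $\Theta(d)$ is therefore necessary and sufficient for PC's schedule to use polynomially many tests. Our bounds count tests, not running time.

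## 1 INTRODUCTION

Constraint-based causal discovery learns a directed acyclic graph (DAG) from conditional independence tests. The PC algorithm [Spirtes et al., 2000] schedules these tests by their *order*, the size of the conditioning set. High-order tests are unreliable and can be exponentially numerous, so there is good reason to infer their outcomes instead.

Graphoid rules have been used to correct test outcomes [Bromberg and Margaritis, 2009, Kim et al., 2024]. Kim and Lee [2026] use them to avoid tests: their algorithm DF-PC calls the tester only when deduction fails. It needs $\binom m2$ tests in the best case. Its worst-case bound is still PC's $O(m^{\Delta+2})$, where $\Delta$ is the maximum degree, and it saves nothing on a star whose center is the source. Could a better list of rules remove such failures?

Two lines of work bear on this question. The first concerns incompleteness. Probabilistic independence has no finite axiomatization [Studený, 1992], and DAG models cannot be characterized by universally quantified clauses [Li, 2008]; see also Geiger's result on Horn axioms in Pearl [1988, Exercise 3.7]. Sadeghi [2017] characterizes faithfulness using an auxiliary ordering. Closest to our question, Faller and Janzing [2026] identify outcomes that follow from graphical assumptions but not from the graphoid axioms. These results do not say how many tests incompleteness costs, or which rules remove that cost.

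The second line concerns test complexity. Verifying an equivalence class takes $2^{\Omega(s)}$ tests, where $s$ is the size of its largest undirected clique [Zhang et al., 2024, Franquesa Monés et al., 2026]. For bounded in-degree this bound does not grow with $m$, and other schedules use polynomially many tests [Mokhtarian et al., 2021, Franquesa Monés et al., 2026]. We keep PC's schedule and vary the rules.

**Motivating example** Take an edge $X\to Y$ and give its endpoints $m-2$ common children. PC has the correct skeleton after level 2. It nevertheless goes on to ask whether $X\perp Y\mid\mathbf T$ for every set $\mathbf T$ of children. The answer is always no. But changing any one of these answers to yes violates none of the axioms listed by Kim and Lee, so an engine based on them must test all $2^{m-2}$ queries. One further rule repairs this example. Adding a common parent of all the variables then defeats every rule of the same width, and this pattern continues.

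**Contributions** First, we show that the bound $O(m^{\Delta+2})$ of DF-PC is attained for every $\Delta\ge3$ under a suitable query order, even with full graphoid reasoning. Second, we give graphs of in-degree $d$ on which the number of tests falls from exponential to polynomial exactly at width $d$. Finally, we give rules of width $2d+2$ under which PC never tests above order $d$ on any DAG of in-degree at most $d$. All proofs are in Appendix B.

## 2 PRELIMINARIES

**Notations** Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $m$ variables. We write $\mathbf S+v$ and $\mathbf S-v$ for adding and removing one variable. The neighbors of $v$ are $\mathrm{adj}(v)$, and $\mathrm{An}(\mathbf S)$ consists of $\mathbf S$ and its ancestors.

A *statement* $(\mathbf A\perp\mathbf B\mid\mathbf C)$ involves three disjoint sets. We identify it with $(\mathbf B\perp\mathbf A\mid\mathbf C)$ and regard it as true if $\mathbf A$ or $\mathbf B$ is empty. A *query* is a statement whose two sides are single variables. The set of d-separations of $\mathcal G$ is $\mathcal I(\mathcal G)$.

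**Assumptions** We assume the Markov condition, faithfulness, causal sufficiency and an oracle tester. A CIT thus reports whether a query belongs to $\mathcal I(\mathcal G)$. Asymptotic bounds in $m$ treat $d$ and $\Delta$ as fixed.

**Rules and Their Width** A dependence in the hypothesis of a rule can be moved to its conclusion as an independence. The following form therefore covers rules about both kinds of outcome.

**Definition 1** (Rule)**.** A *rule of width $w$* is an implication
$$\sigma_1\wedge\dots\wedge\sigma_r\implies\tau_1\vee\dots\vee\tau_w$$
between statements. The $\sigma_i$ are its *premises* and the $\tau_j$ its *alternatives*. It is *sound* if it holds in every DAG on $\mathbf V$. The width of a system of rules is the largest width of its members.

Neither the number of premises nor the number of rules is restricted. We write $\mathcal R_0$ for the system listed by Kim and Lee [2026]: the graphoid axioms, composition and weak transitivity (Appendix A). Weak transitivity has width 2, and the others have width 1.

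**Definition 2** (Deduce-First with a rule system)**.** For a sound system $\mathcal R$, the algorithm $\mathrm{PC}[\mathcal R]$ follows the schedule of DF-PC. It starts from the complete graph. At level $k=0,1,\dots,m-2$, it takes each ordered adjacent pair $(X,Y)$ and poses the queries $(X\perp Y\mid\mathbf S)$, for $k$-sets $\mathbf S$ of other current neighbors of $X$, until one is true. Separated pairs are disconnected at the end of the level.

A query is tested only if its outcome is not *entailed*. An outcome is entailed if all truth assignments to statements that satisfy $\mathcal R$ and the earlier outcomes agree on it.

Entailment allows any amount of chaining and case analysis. The deductions of DF-PC follow from $\mathcal R_0$, so lower bounds for $\mathrm{PC}[\mathcal R_0]$ apply to DF-PC. Our upper bounds need only unit propagation, in which one rule and the known values of all its other statements force the value of the last. We call an outcome obtained in this way *derivable*.

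## 3 REVISITING DEDUCE-FIRST REASONING

### 3.1 QUERIES THAT NO HISTORY RESOLVES

Call a query $t\notin\mathcal I(\mathcal G)$ *irreplaceable for $\mathcal R$* if making exactly $\mathcal I(\mathcal G)\cup\{t\}$ true satisfies $\mathcal R$. This assignment and the correct one differ only at $t$. An irreplaceable query must therefore be tested when it is posed, even if every other outcome is known.

**Proposition 1** (Tightness of the DF-PC bound)**.** *Let $\Delta\ge3$, $n\ge\Delta+2$ and $m=(\Delta+1)n$. There are a DAG of maximum degree $\Delta$ on $m$ variables and an ordering of the variables such that $\mathrm{PC}[\mathcal R_0]$, enumerating conditioning sets lexicographically, performs at least*
$$\binom n2\binom{n-2}{\Delta}=\Omega(m^{\Delta+2})$$
*CITs.*

### 3.2 THE BOTTLENECK OF NARROW RULES

We now allow arbitrary sound rules. For $d\ge2$ and $m\ge d+2$, partition
$$\mathbf V=\mathbf P\sqcup\mathbf C,\qquad \mathbf P=\mathbf Q+X+Y,\qquad|\mathbf Q|=d-2.$$
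Let $\mathcal G_{m,d}$ consist of a complete DAG on $\mathbf P$ and all edges from $\mathbf P$ to $\mathbf C$. Its maximum in-degree is $d$. For $\mathbf T\subseteq\mathbf C$, put
$$t_{\mathbf T}=(X\perp Y\mid\mathbf Q\cup\mathbf T),\qquad \mathcal J_{\mathbf T}=\mathcal I(\mathcal G_{m,d})\cup\{t_{\mathbf T}\}.$$

**Lemma 1.** *For any $d-1$ or fewer statements outside $\mathcal J_{\mathbf T}$, some DAG on $\mathbf V$ of in-degree at most $d$ satisfies all of $\mathcal J_{\mathbf T}$ and none of these statements.*

**Theorem 1** (Lower bound for narrow rules)**.** *Let $\mathcal R$ be a sound system of width at most $d-1$. On $\mathcal G_{m,d}$, every $t_{\mathbf T}$ is irreplaceable for $\mathcal R\cup\mathcal R_0$. Hence, under every query order, $\mathrm{PC}[\mathcal R\cup\mathcal R_0]$ performs at least $2^{m-d}$ CITs, including one of order $m-2$.*

**Remark 1.** The idea is to let members of $\mathbf Q$ act as conditioned colliders. A child $c$ can then link $X$ to $Y$ along $X\to c\to q\leftarrow Y$, a path that conditioning on $c$ blocks. Each alternative of a rule uses up at most one member of $\mathbf Q$, so a narrow rule cannot exclude this explanation. The proof even allows rules that are valid only for in-degree at most $d$.

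A finite list of axioms, each with a fixed number of statements, has bounded width. It therefore leaves exponentially many tests at some fixed in-degree. Plain PC poses $O(m2^m)$ queries on $\mathcal G_{m,d}$, so the saving there is at most a factor $O(m)$.

## 4 DEDUCE-FIRST WITH WIDE RULES

### 4.1 THE RULES

If adding a variable to a conditioning set creates an independence, the variable is an ancestor of one of those involved. If it destroys an independence, it is an ancestor of none of them. Claassen and Heskes [2011] use these facts to orient edges. We use them to build rules that mention only independence. In the first four rules, differently named sets and variables are disjoint unless stated otherwise.

**(M) Merging.** Given sets $\mathbf T_Z\subseteq\mathbf R-Z$ for $Z\in\mathbf R$,
$$\bigwedge_{Z\in\mathbf R}(Y\perp Z\mid\mathbf P\cup\mathbf T_Z)\implies(Y\perp\mathbf R\mid\mathbf P).$$

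**(I) Interpolation.** For $\mathbf E\neq\emptyset$,
$$(X\perp Y\mid\mathbf S)\wedge(X\perp Y\mid\mathbf S\cup\mathbf E)\implies\bigvee_{e\in\mathbf E}(X\perp Y\mid\mathbf S+e).$$

**(L) Localization.** With $\mathbf P=\mathbf W\cup\mathbf E+X$ and $\mathbf S=\mathbf W\cup\mathbf R$,
$$(X\perp Y\mid\mathbf S)\wedge(Y\perp\mathbf R\mid\mathbf P)\implies(X\perp Y\mid\mathbf W)\vee\bigvee_{e\in\mathbf E}(X\perp Y\mid\mathbf S+e).$$

**(C) Chordality.** With $\mathbf P'=\mathbf W+X+Y$, $\mathbf P=\mathbf P'\cup\mathbf E$, $\mathbf S=\mathbf W\cup\mathbf T$ and distinct $c,c'\in\mathbf T$,
$$\begin{aligned}
&(X\perp Y\mid\mathbf S)\wedge(c\perp\mathbf T-c\mid\mathbf P)\wedge(c'\perp\mathbf T-c'\mid\mathbf P)\\
&\quad\implies(X\perp Y\mid\mathbf S-c)\vee(X\perp Y\mid\mathbf S-c')\\
&\qquad\qquad\vee\bigvee_{e\in\mathbf E}(X\perp Y\mid\mathbf S+e)\vee\bigvee_{u\in\mathbf W}(c\perp c'\mid\mathbf P'-u).
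\end{aligned}$$
This rule has width $|\mathbf P|$. Its smallest instance is the chordality axiom of Pearl [1988].

The last two rules are assembled from blocks. Fix a query $(X\perp Y\mid\mathbf S)$. A *block* is a triple $(\Gamma,\mathbf N,\mathbf B)$ with $\emptyset\ne\Gamma\subseteq\mathbf S$ and $\Gamma\cap(\mathbf N\cup\mathbf B)=\emptyset$. Its premise is
$$\Gamma\perp(\mathbf S\cup\mathbf B\cup\{X,Y\})\setminus(\Gamma\cup\mathbf N)\mid\mathbf N,$$
and its alternatives are
$$(X\perp Y\mid\mathbf S-v)\ \text{ for }v\in\Gamma,\qquad(\Gamma\perp\mathbf B\setminus\mathbf N\mid\mathbf N-n)\ \text{ for }n\in\mathbf N\setminus\mathbf B.$$

**(S1) Two-block rule.** The statement $(X\perp Y\mid\mathbf S)$ and the premises of two blocks $(\Gamma_1,\mathbf N_1,\Gamma_2)$ and $(\Gamma_2,\mathbf N_2,\Gamma_1)$ imply one of their alternatives.

**(S2) Collider rule.** Let $\mathbf B=\mathbf T\sqcup\{a,b\}$ with $a\ne b$. The statements $(X\perp Y\mid\mathbf S)$ and $(a\perp b\mid\mathbf T)$ and the premise of a block $(\Gamma,\mathbf N,\mathbf B)$ imply one of its alternatives, or $(a\perp b\mid\mathbf T+v)$ for some $v\in\Gamma$.

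**Proposition 2** (Soundness)**.** *These six rules hold in every DAG that contains the variables they mention.*

For $w\ge2$, let $\mathcal W_w$ consist of $\mathcal R_0$ and all instances of the six rules that have width at most $w$.

### 4.2 ILLUSTRATIVE EXAMPLE

The motivating example is $\mathcal G_{m,2}$. By level 2, PC has found $X\not\perp Y\mid c$ and $c\perp c'\mid\{X,Y\}$ for all distinct children $c,c'$. Composition supplies the last two premises of (C), with $\mathbf W=\mathbf E=\emptyset$. The rule then says that dependence given $\mathbf T-c$ and given $\mathbf T-c'$ implies dependence given $\mathbf T$. All remaining queries on the edge $X\to Y$ are resolved by induction on $|\mathbf T|$.

### 4.3 THEORETICAL GUARANTEES

**Theorem 2** (Upper bound for all graphs)**.** *Let $\mathcal G$ have in-degree at most $d$. After level $d$, the value of every statement is derivable under $\mathcal W_{2d+2}$. Hence $\mathrm{PC}[\mathcal W_{2d+2}]$ returns the same output as PC, performs no CIT of order above $d$, and performs $O(m^{d+2})$ CITs.*

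**Remark 2.** The proof finds a small set of variables, each of which is a sink in some equivalent DAG. A few dependences force one of them to be a sink, or at least to have no descendant among the variables involved, in any DAG that explains them. That variable can be dropped from a separating set, so a large separator would yield a smaller one. Recursion on sinks also underlies the algorithm of Mokhtarian et al. [2021].

The algorithm need not know $d$, since it can use $\mathcal W_{2k}$ at each level $k\ge1$. On the source-centered star, it stops testing after level 1. The order $d$ cannot be lowered in general, because $\mathcal G_{m,d}$ and a complete DAG agree on all queries of smaller order.

On the graphs of Theorem 1, the threshold is exact.

**Theorem 3** (Exact threshold)**.** *On $\mathcal G_{m,d}$, the algorithm $\mathrm{PC}[\mathcal W_d]$ performs no CIT of order above $d$, and hence $O(m^{d+2})$ CITs.*

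Every unit increase in width thus gives an exponential saving on some family of graphs. Theorems 1 and 2 also give the following.

**Corollary 1.** *For $d\ge2$, let $w(d)$ be the least width for which there are sound systems, one for each $m$, under which Deduce-First performs polynomially many CITs on all DAGs of in-degree at most $d$. Then*
$$d\le w(d)\le2d+2.$$

## 5 CONCLUSION

Within PC's schedule, rules of fixed width leave exponentially many tests at some fixed in-degree. Width linear in the in-degree $d$ removes every test above order $d$. We have not determined the constant in $w(d)=\Theta(d)$.

The lower bound concerns rules about independence statements. It does not cover engines that also reason about edges or ancestry, or algorithms that avoid posing the queries $t_{\mathbf T}$. The upper bounds make no claim about running time or erroneous tests.

## A STANDARD RULES AND FACTS

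Apart from symmetry, $\mathcal R_0$ consists of the following rules. Juxtaposition denotes union.

- *Decomposition:* $(\mathbf A\perp\mathbf{BD}\mid\mathbf C)\Rightarrow(\mathbf A\perp\mathbf B\mid\mathbf C)$.
- *Weak union:* $(\mathbf A\perp\mathbf{BD}\mid\mathbf C)\Rightarrow(\mathbf A\perp\mathbf B\mid\mathbf{CD})$.
- *Contraction:* $(\mathbf A\perp\mathbf B\mid\mathbf C)\wedge(\mathbf A\perp\mathbf D\mid\mathbf{CB})\Rightarrow(\mathbf A\perp\mathbf{BD}\mid\mathbf C)$.
- *Intersection:* $(\mathbf A\perp\mathbf B\mid\mathbf{CD})\wedge(\mathbf A\perp\mathbf D\mid\mathbf{CB})\Rightarrow(\mathbf A\perp\mathbf{BD}\mid\mathbf C)$.
- *Composition:* $(\mathbf A\perp\mathbf B\mid\mathbf C)\wedge(\mathbf A\perp\mathbf D\mid\mathbf C)\Rightarrow(\mathbf A\perp\mathbf{BD}\mid\mathbf C)$.
- *Weak transitivity:* $(\mathbf A\perp\mathbf B\mid\mathbf C)\wedge(\mathbf A\perp\mathbf B\mid\mathbf C+v)\Rightarrow(\mathbf A\perp v\mid\mathbf C)\vee(\mathbf B\perp v\mid\mathbf C)$.

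**Separation** The statement $(\mathbf A\perp\mathbf B\mid\mathbf C)$ holds in a DAG exactly when $\mathbf C$ separates $\mathbf A$ from $\mathbf B$ in the moral graph of $\mathrm{An}(\mathbf{ABC})$ [Lauritzen, 1996]. Three facts follow directly.

- **(F1)** If $\mathbf A\perp\mathbf B\mid\mathbf C$ and $v\in\mathrm{An}(\mathbf{ABC})\setminus\mathbf{ABC}$, then $\mathbf A\perp\mathbf B\mid\mathbf C+v$.
- **(F2)** If $\mathbf A\perp\mathbf B\mid\mathbf{CD}$ and $\mathbf D\cap\mathrm{An}(\mathbf{ABC})=\emptyset$, then $\mathbf A\perp\mathbf B\mid\mathbf C$.
- **(F3)** If $\mathbf A\perp\mathbf B\mid\mathbf C$, every directed path from $\mathbf A$ to $\mathbf B$ meets $\mathbf C$.

We also use a theorem of Verma and Pearl [1988].

- **(F4)** Fix a topological order. The statements that each vertex is independent of its other predecessors given its parents generate all d-separations by decomposition, weak union and contraction.

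**Markov equivalence** The *chain components* of $\mathcal G$ are the connected components of the undirected part of its CPDAG.

- **(E1)** Chain components induce chordal graphs and can be ordered so that all directed edges point to later components. All vertices of a component $\mathbf K$ have the same neighbors $\mathrm{pa}(\mathbf K)$ in earlier components. The equivalent DAGs are exactly those obtained by orienting each component acyclically without unshielded colliders [Andersson et al., 1997].
- **(E2)** Such an orientation of a chordal graph can be chosen to begin with any given clique, or to end with any given simplicial vertices in any order. Here *simplicial* means that the neighbors form a clique. Minimal separators of a chordal graph are cliques [Dirac, 1961, Lauritzen, 1996].
- **(E3)** An edge $u\to v$ is *covered* if the parents of $v$ are $u$ and the parents of $u$. Two DAGs are equivalent exactly when a sequence of covered edge reversals joins them [Chickering, 1995]. Each reversal swaps two in-degrees, so equivalent DAGs have the same maximum in-degree.

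## B OMITTED PROOFS

### B.1 PROOF OF PROPOSITION 1

Take $\Delta$ disjoint chains $u^k_1\to\dots\to u^k_n$. Add sinks $Y_1,\dots,Y_n$, where $Y_i$ has parents $u^1_i,\dots,u^\Delta_i$. The maximum degree is $\Delta$. List the sinks first.

Two sinks are joined by a collider-free path along each chain, so a set that separates them meets all $\Delta$ chains. The sinks are therefore still pairwise adjacent at the start of level $\Delta$. At that level, sets containing a sink are enumerated first, and none of them separates two sinks. Thus every query $t=(Y\perp Y'\mid\mathbf S)$ of order $\Delta$ that involves only sinks is posed. It remains to show that each is irreplaceable.

Only rule instances with $t$ as a premise can fail in $\mathcal I(\mathcal G)\cup\{t\}$. Decomposition and weak union return $t$ or a trivial statement.

In contraction, intersection and composition, the other premise says that one of $Y,Y'$ is independent of some set, given a set of sinks. If that independent set is empty, the conclusion is $t$. Otherwise the premise differs from $t$. It is also false in $\mathcal G$, because a sink is joined to every other vertex by a collider-free path with no sink in its interior.

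In weak transitivity, the other premise separates $Y$ from $Y'$ by a set other than $\mathbf S$ that meets at most one chain. This too is false. ∎

### B.2 PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* A statement $(\mathbf A\perp\mathbf B\mid\mathbf Z)$ with nonempty sides holds in $\mathcal G_{m,d}$ exactly when $\mathbf A\cup\mathbf B\subseteq\mathbf C$ and $\mathbf P\subseteq\mathbf Z$.

We may assume that the given statements are queries. Indeed, a statement outside $\mathcal J_{\mathbf T}$ has $a\in\mathbf A$ and $b\in\mathbf B$ that are dependent given $\mathbf Z$. If this query is $t_{\mathbf T}$, then $\mathbf A\cup\mathbf B$ has a third vertex. That vertex is adjacent to both $X$ and $Y$, and so provides a different dependent pair. It suffices to make the chosen query false.

Process each query $(a\perp b\mid\mathbf Z)$ as follows. If $\mathbf Q\not\subseteq\mathbf Z$, *reserve* one vertex of $\mathbf Q\setminus\mathbf Z$. Otherwise issue at most two *requests* of the form $(c,h)$, where $c\in\mathbf C$ and $h\in\{X,Y\}$.

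1. If $\{a,b\}=\{c,h\}$, request $(c,h)$.
2. If $a,b\in\mathbf C$, some $h\in\{X,Y\}$ is outside $\mathbf Z$. Request $(a,h)$ and $(b,h)$.
3. If $\{a,b\}=\{X,Y\}$, some $c\in\mathbf C$ lies in exactly one of $\mathbf Z$ and $\mathbf T$. Request $(c,X)$ and $(c,Y)$.

Let $\mathbf D$ be the set of $c\in\mathbf T$ for which both $(c,X)$ and $(c,Y)$ were requested. If $r$ queries made a reservation, then $|\mathbf D|\le d-1-r$, and at least $d-2-r$ vertices of $\mathbf Q$ are unreserved. If $\mathbf D\ne\emptyset$, we can therefore choose $c_0\in\mathbf D$ and distinct unreserved vertices $q_c\in\mathbf Q$ for $c\in\mathbf D-c_0$. Let $\mathbf Q_0$ be $\mathbf Q$ without the $q_c$.

Define $\mathcal H$ by the following edges:

- a complete DAG on $\mathbf Q_0$, and all edges from $\mathbf Q_0$ to $\mathbf V\setminus\mathbf Q_0$;
- $X\to c\leftarrow Y$ for $c\in\mathbf C\setminus\mathbf T$;
- $h\to c$ for each request $(c,h)$ with $c\in\mathbf T\setminus\mathbf D$;
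- $X\to c_0\to Y$, if $\mathbf D\neq\emptyset$;
- $X\to c\to q_c\leftarrow Y$ for $c\in\mathbf D-c_0$.

A topological order lists $\mathbf Q_0$, $X$, $c_0$, $Y$, the rest of $\mathbf C$, and then the $q_c$. All in-degrees are at most $|\mathbf Q_0|+2\le d$.

*The DAG satisfies $\mathcal J_{\mathbf T}$.* No two vertices of $\mathbf C$ are adjacent or share a child. Hence $\mathbf P$ separates them in the moral graph, and $\mathcal I(\mathcal G_{m,d})\subseteq\mathcal I(\mathcal H)$. The set $\mathbf P\cup\mathbf T$ is ancestral, and $X,Y$ are nonadjacent and have no common child in it. Hence $t_{\mathbf T}$ holds.

*The given queries are false.* Suppose a query reserved $q$, so that $q\in\mathbf Q_0\setminus\mathbf Z$. If an endpoint lies in $\mathbf Q_0$, the endpoints are adjacent. Otherwise $a\leftarrow q\to b$ is active.

For the other queries, $\mathbf Q\subseteq\mathbf Z$. Each of their requests $(c,h)$ is served by an edge or by the path $c\to q_c\leftarrow Y$, whose collider is conditioned on. This settles case 1.

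In case 2, join the two paths at $h\notin\mathbf Z$. The only such path that points into $h$ is $c_0\to Y$. So $h$ is not a collider, and the joined path is active.

In case 3, if $c\in\mathbf Z\setminus\mathbf T$, then $X\to c\leftarrow Y$ is active. If $c\in\mathbf T\setminus\mathbf Z$, then $c\in\mathbf D$, and either $X\to c\to Y$ or $X\to c\to q_c\leftarrow Y$ is active. ∎

*Proof of Theorem 1.* Suppose $\mathcal J_{\mathbf T}$ contained all premises and no alternative of a sound rule of width at most $d-1$. Lemma 1 would give a DAG violating that rule, which is impossible. This covers all of $\mathcal R\cup\mathcal R_0$ except possibly weak transitivity.

If one premise of weak transitivity is $t_{\mathbf T}$, the other is a different query about $X,Y$ and lies outside $\mathcal J_{\mathbf T}$. If both premises lie in $\mathcal I(\mathcal G_{m,d})$, so does an alternative. Thus $t_{\mathbf T}$ is irreplaceable.

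Since $X$ is adjacent to every other vertex, the schedule poses all $2^{m-d}$ queries $t_{\mathbf T}$. The query $t_{\mathbf C}$ has order $m-2$. ∎

### B.3 PROOF OF PROPOSITION 2

For each rule, suppose that the premises hold and all alternatives fail in some DAG. "First" and "last" refer to a topological order of that DAG.

**(M)** Take a shortest path from $Y$ to $\mathbf R$ that is active given $\mathbf P$, ending at $Z$. Its interior avoids $\mathbf R$. It therefore stays active given $\mathbf P\cup\mathbf T_Z$, contradicting a premise.

**(I)** By (F1), $\mathbf E$ misses $\mathrm{An}(\mathbf S+X+Y)$. If $e$ is the first vertex of $\mathbf E$, then $\mathbf E-e$ also misses $\mathrm{An}(e)$. Now (F2) gives the alternative $X\perp Y\mid\mathbf S+e$.

**(L)** By (F1), $\mathbf E$ misses $\mathrm{An}(\mathbf S+X+Y)$, so (F2) gives $Y\perp\mathbf R\mid\mathbf W+X$. Intersection with the first premise, followed by decomposition, gives the alternative $X\perp Y\mid\mathbf W$.

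**(C)** As in (L), we can drop $\mathbf E$ and obtain $c\perp\mathbf T-c\mid\mathbf P'$, and likewise for $c'$. In particular,
$$c\perp c'\mid\mathbf P'.\tag{1}$$

Put $\mathbf U=\mathbf P'+c+c'$. By (F2), $c$ has a descendant in $\mathbf P'\cup(\mathbf T-c)$, and so by (F3) it has one in $\mathbf P'$. The same holds for $c'$. By (1) and (F2), every $u\in\mathbf W$ has a proper descendant in $\mathbf U$. The last vertex of $\mathbf U$ is thus $X$ or $Y$, and by symmetry we take it to be $Y$. Then $Y$ has no child in $\mathrm{An}(\mathbf U)$, so its neighbors in the moral graph of $\mathrm{An}(\mathbf U)$ form a clique.

Next, $c\not\perp Y\mid\mathbf W+X$. Otherwise contraction and weak union give $c\perp Y\mid\mathbf S-c+X$. Intersection with the first premise would then give the alternative $X\perp Y\mid\mathbf S-c$. The same argument applies to $c'$.

The moral graph of $\mathrm{An}(\mathbf U)$ therefore has paths from $c$ and from $c'$ to $Y$ that avoid $\mathbf W+X$. Join them, bypassing $Y$ through the clique. The resulting walk avoids $\mathbf P'$, contradicting (1).

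**(S1) and (S2)** We claim that, for each block $(\Gamma,\mathbf N,\mathbf B)$, every $v\in\Gamma$ has a proper descendant in $\Gamma\cup\mathbf B$.

By (F2), $v$ has a descendant in $\mathbf S-v+X+Y$. If this descendant is in $\Gamma$, we are done. Otherwise the premise of the block and (F3) show that $v$ has a descendant in $\mathbf N$. Let $n$ be the last one. If $n\in\mathbf B$, we are done. Otherwise $\Gamma$ and $\mathbf B\setminus\mathbf N$ are independent given $\mathbf N$ but not given $\mathbf N-n$. By (F2), $n$ has a descendant in $\Gamma\cup(\mathbf B\setminus\mathbf N)\cup(\mathbf N-n)$. The choice of $n$ excludes $\mathbf N-n$, which proves the claim.

In (S1), the claim fails for the last vertex of $\Gamma_1\cup\Gamma_2$. In (S2), fact (F1) shows that $\Gamma$ misses $\mathrm{An}(\mathbf B)$, so the claim fails for the last vertex of $\Gamma$. ∎

### B.4 THE LAST CHAIN COMPONENT

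Let $\mathcal G$ have in-degree at most $d$. A *potential sink* is a vertex that is a sink in some equivalent DAG. A *leaf* is a pair $(\Gamma,\mathbf N)$ of disjoint sets, where $\Gamma$ is a nonempty set of potential sinks,
$$|\Gamma|+|\mathbf N|\le d+1,\qquad\text{and}\qquad\Gamma\perp\mathbf V\setminus(\Gamma\cup\mathbf N)\mid\mathbf N.$$
The leaf *faces* a set $\mathbf B$ disjoint from $\Gamma$ if
$$\Gamma\not\perp\mathbf B\setminus\mathbf N\mid\mathbf N-n\qquad\text{for all }n\in\mathbf N\setminus\mathbf B.$$

**Lemma 2.** *$\mathcal G$ has at least one of the following:*

1. *a leaf $(\Gamma,\emptyset)$;*
2. *leaves $(\Gamma_1,\mathbf N_1)$ and $(\Gamma_2,\mathbf N_2)$ facing $\Gamma_2$ and $\Gamma_1$, respectively;*
3. *a leaf $(\Gamma,\mathbf N)$ facing a set $\mathbf T\sqcup\{a,b\}$, where $a\perp b\mid\mathbf T$ and $a\not\perp b\mid\mathbf T+v$ for all $v\in\Gamma$.*

The argument for outcome 2 adapts the separator arguments of Dirac [1961] and Berry and Bordat [1998]. Outcome 3 traces arrowheads back to a collider, in the spirit of Claassen and Heskes [2011].

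*Proof.* Order the chain components as in (E1), and let $\mathbf K$ be the last. For $\mathbf A\subseteq\mathbf K$, let $\partial\mathbf A$ be the set of vertices of $\mathbf K\setminus\mathbf A$ with a neighbor in $\mathbf A$.

If $\mathbf A\ne\emptyset$ and $\mathbf A\cup\partial\mathbf A$ is a clique, then
$$(\mathbf A,\ \partial\mathbf A\cup\mathrm{pa}(\mathbf K))\ \text{ is a leaf.}\tag{2}$$
Indeed, by (E2) the vertices of $\mathbf A$ can be placed last, in any order. All their outside neighbors are then parents, which gives the independence. The in-degree of the last vertex gives the size bound, by (E3).

**Case A: $\mathbf K$ is not a clique.** Work in the undirected graph on $\mathbf K$. Consider pairs $(\mathbf A_1,\mathbf A_2)$ of disjoint nonempty connected sets with no edge between them. Let $\mathbf D_i$ be the component of $\mathbf K\setminus\partial\mathbf A_i$ that contains the other set. Call the pair *good* if, for both $i$, every vertex of $\partial\mathbf A_i$ has a neighbor in $\mathbf D_i$.

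Deleting a minimal separator of two nonadjacent vertices leaves their two components as a good pair. So good pairs exist, and we choose one of least total size.

First, every $x\in\mathbf A_1$ is adjacent to every $y\in\partial\mathbf A_1$. Suppose not, and put $\mathbf D'=\mathbf D_1+y$, a connected set. Let $\mathbf A'$ be the component of $x$ in $\mathbf K\setminus(\mathbf D'\cup\partial\mathbf D')$. Since $\partial\mathbf A_1\subseteq\mathbf D'\cup\partial\mathbf D'$, we have $\mathbf A'\subseteq\mathbf A_1$. The inclusion is proper because $y$ has a neighbor in $\mathbf A_1$. Moreover $\partial\mathbf A'\subseteq\partial\mathbf D'$, and $\mathbf D_2$ is unchanged. Thus $(\mathbf A',\mathbf A_2)$ is a smaller good pair, a contradiction.

Second, $\mathbf A_1$ is a clique. Otherwise a minimal separator of two of its nonadjacent vertices contains their common neighbors $\partial\mathbf A_1$. It then yields a smaller good pair inside $\mathbf A_1$.

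Third, $\partial\mathbf A_1$ is a minimal separator of $\mathbf A_1$ from $\mathbf D_1$, so it is a clique by (E2).

The same holds for $\mathbf A_2$, and (2) gives two leaves $(\mathbf A_i,\mathbf N_i)$. Let $n\in\mathbf N_i$. If $n\in\mathrm{pa}(\mathbf K)$, it is a common parent of $\mathbf A_1$ and $\mathbf A_2$. Otherwise goodness gives a path in $\mathbf K$ between them that avoids $\mathbf N_i-n$. A shortest such path is chordless and so has no collider. In both cases $\mathbf A_1\not\perp\mathbf A_2\mid\mathbf N_i-n$, which is outcome 2.

**Case B: $\mathbf K$ is a clique.** By (2), $(\Gamma,\mathbf N)=(\mathbf K,\mathrm{pa}(\mathbf K))$ is a leaf. If $\mathbf N=\emptyset$, we have outcome 1.

Otherwise start from $\mathbf K_0=\mathbf K$. Given $\mathbf K_i$, put $\Pi_i=\mathrm{pa}(\mathbf K_i)$, let $\mathbf K_{i+1}$ be the last component meeting $\Pi_i$, and put $\Lambda_i=\Pi_i\cap\mathbf K_{i+1}$. Stop if some $a\in\Lambda_i$ is nonadjacent to another vertex $b\in\Pi_i$.

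If we do not stop, then $\Lambda_i$ is a clique and
$$\Pi_i\setminus\Lambda_i\subseteq\Pi_{i+1}.\tag{3}$$
This inclusion is proper. Otherwise orient $\mathbf K_{i+1}$ with $\Lambda_i$ first. The edge from the last vertex of $\Lambda_i$ to the first vertex of $\mathbf K_i$ is then covered, although it is directed in the CPDAG. This contradicts (E3).

We can therefore pick $u_{i+1}\in\Pi_{i+1}\setminus\Pi_i$ and continue. The components get earlier, so the process stops at some index $j$, with vertices $a,b$. Let $\mathbf B$ be the union of all components up to and including $\mathbf K_{j+1}$, and put $\mathbf T=\mathbf B-a-b$.

The set $\mathbf B$ is ancestral. A common child of $a,b$ in $\mathbf B$ would be an unshielded collider in the chain component of $a$, which is impossible. Hence $a\perp b\mid\mathbf T$. Every $v\in\Gamma$ belongs to $\mathbf K_j$ or descends from it, and all vertices of $\mathbf K_j$ are common children of $a,b$. Hence $a\not\perp b\mid\mathbf T+v$.

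It remains to show that the leaf faces $\mathbf B$. We have $\Pi_j\subseteq\mathbf B$, and iterating (3) gives
$$\Pi_i\subseteq\mathbf K_{i+1}\cup\dots\cup\mathbf K_{i'}\cup\Pi_{i'}\qquad(i\le i'\le j).\tag{4}$$
For $1\le i\le j$, the vertex $u_i$ lies in a component before $\mathbf K_i$ and outside $\Pi_{i-1}$. So (4) shows that $u_i\notin\Pi_0=\mathbf N$. It also shows that $u_i$ lies in $\mathbf B$ or in some $\mathbf K_{i'}$ with $i<i'\le j$.

Now let $n\in\mathbf N\setminus\mathbf B$. By (4), $n\in\mathbf K_i$ for some $1\le i\le j$. Step to its parent $u_i$, and continue in the same way until $\mathbf B$ is reached. We obtain a directed path from $\mathbf B\setminus\mathbf N$ through $n$ to $\Gamma$ that meets $\mathbf N$ only in $n$. It is active given $\mathbf N-n$, which gives outcome 3. ∎

### B.5 PROOF OF THEOREM 2

Call a dependence $X\not\perp Y\mid\mathbf W$ *basic* if $X,Y$ are adjacent in $\mathcal G$, $\mathbf W\subseteq\mathrm{adj}(Y)-X$ and $|\mathbf W|<d$.

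**Lemma 3.** *Let $\mathcal G$ have in-degree at most $d$. After level $d$, all basic dependences are known, and all of $\mathcal I(\mathcal G)$ is derivable using $\mathcal R_0$ and (M).*

*Proof.* True edges are never removed, so all basic dependences have been queried. A nonadjacent pair is separated by the parents of its later vertex, so it has a recorded separator by level $d$.

That separator is inclusion-minimal, because its proper subsets were queried at earlier levels. It therefore consists of ancestors of the pair, since otherwise (F2) would remove its last non-ancestor.

Proceed along a topological order. Let $Y$ have parents $\mathbf P$ and other predecessors $\mathbf R$, and suppose that all independences within $\mathbf P\cup\mathbf R$ are derived. For $Z\in\mathbf R$, let $\mathbf S_Z\subseteq\mathbf P\cup\mathbf R$ be the recorded separator of $Y$ and $Z$. Then
$$Z\perp\mathbf P\setminus\mathbf S_Z\mid\mathbf S_Z.$$
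Indeed, an active path from $Z$ to some $p\in\mathbf P\setminus\mathbf S_Z$ would lie among the predecessors of $Y$, and $p\to Y$ would extend it to an active path to $Y$.

This independence is already derived. Composition and weak union give $Z\perp Y\mid\mathbf P\cup\mathbf S_Z$. Rule (M) gives $Y\perp\mathbf R\mid\mathbf P$, and (F4) completes the step. ∎

**Lemma 4.** *Let $\mathcal G$ have in-degree at most $d$. From $\mathcal I(\mathcal G)$ and the basic dependences, all dependences of $\mathcal G$ are derivable under $\mathcal W_{2d+2}$.*

*Proof.* A d-connection between two sets joins two of their members. By decomposition, it suffices to derive dependences between single variables.

We use induction on the number of vertices. Let $v$ be a potential sink, and delete it from an equivalent DAG in which it is a sink. The result has in-degree at most $d$, and it has the same adjacencies and d-separations as $\mathcal G$ on $\mathbf V-v$. Thus every dependence that omits some potential sink is derivable.

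Consider a true dependence $X\not\perp Y\mid\mathbf S$. In Steps 1 and 2, $Y$ is a potential sink and $\mathbf P=\mathrm{adj}(Y)$. Then $|\mathbf P|\le d$, and $\mathbf P$ separates $Y$ from all remaining vertices. In each of these steps, we use a further induction on the size of $\mathbf E=\mathbf P\setminus(\mathbf S+X)$.

**Step 1: $X\in\mathbf P$.** Apply (L) with $\mathbf W=\mathbf S\cap\mathbf P$ and $\mathbf R=\mathbf S\setminus\mathbf P$. Its second premise is known. Its first alternative is refuted by a basic dependence, and the others are refuted by induction. So the first premise is false. This instance has width at most $d$.

**Step 2: $X\notin\mathbf P$.** Here $X\perp Y\mid\mathbf S\cup\mathbf E$, so $\mathbf E\neq\emptyset$. If $X\not\perp Y\mid\mathbf S+e$ for all $e\in\mathbf E$, these dependences are derivable by induction. Then (I) applies, with width at most $d$.

Otherwise $X\perp Y\mid\mathbf S+e$ for some $e\in\mathbf E$. Then $X\not\perp e\mid\mathbf S$, since contraction would otherwise give $X\perp Y\mid\mathbf S$. This dependence omits $Y$ and is therefore derivable. Step 1 derives $e\not\perp Y\mid\mathbf S$. Weak transitivity now derives $X\not\perp Y\mid\mathbf S$.

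Steps 1 and 2 have the following consequence.

> $(*)$ If $v$ is a potential sink, $a\perp b\mid\mathbf T$ and $a\not\perp b\mid\mathbf T+v$, then this last dependence is derivable.

Indeed, $v$ is dependent on both $a$ and $b$ given $\mathbf T$, since composition and weak union would otherwise give $a\perp b\mid\mathbf T+v$. Both dependences are derivable by Steps 1 and 2, and weak transitivity applies.

**Step 3: the remaining case.** Now $\mathbf S$ contains every potential sink. By $(*)$, we may assume that $X\not\perp Y\mid\mathbf S-v$ for every potential sink $v$. Each of these dependences omits $v$ and is derivable. Apply Lemma 2.

In outcome 1, no edge joins $\Gamma$ to the other vertices. For $v\in\Gamma$ we thus have $X\perp v\mid\mathbf S-v$. Decomposition and contraction, in contrapositive form, derive $X\not\perp Y\mid\mathbf S$.

In outcomes 2 and 3, apply (S1) and (S2), respectively. Each block consists of a leaf and the set it faces. All premises other than $X\perp Y\mid\mathbf S$ belong to $\mathcal I(\mathcal G)$. Every alternative is derivably false:

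- those of the form $X\perp Y\mid\mathbf S-v$ were treated above;
- those of the form $\Gamma\perp\mathbf B\setminus\mathbf N\mid\mathbf N-n$ are false because the leaf faces $\mathbf B$, and Steps 1 and 2 derive this;
- those of the form $a\perp b\mid\mathbf T+v$ are refuted by $(*)$.

The rule therefore derives $X\not\perp Y\mid\mathbf S$. Its width is at most $|\Gamma_1|+|\mathbf N_1|+|\Gamma_2|+|\mathbf N_2|$ for (S1), and at most $2|\Gamma|+|\mathbf N|$ for (S2). Both are at most $2d+2$. ∎

By Lemmas 3 and 4, no query is tested after level $d$. No query is tested twice, so the number of CITs is at most
$$\binom m2\sum_{k=0}^d\binom{m-2}{k}=O(m^{d+2}).$$
By Proposition 2, every answer agrees with the oracle, so the output is that of PC. ∎

### B.6 PROOF OF THEOREM 3

After level $d$, only queries on true edges remain. Lemma 3 derives all independences, using rules of width 1. Queries on an edge between $\mathbf P$ and $\mathbf C$ are resolved by Step 1 of Lemma 4, which uses width at most $d$.

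Now let $X,Y$ be any two vertices of $\mathbf P$. Write the conditioning set as $\mathbf S=\mathbf W\cup\mathbf T$, with $\mathbf W\subseteq\mathbf P$ and $\mathbf T\subseteq\mathbf C$. Put $\mathbf E=\mathbf P\setminus(\mathbf W+X+Y)$. We derive $X\not\perp Y\mid\mathbf S$ by lexicographic induction on $(|\mathbf T|,|\mathbf E|)$.

If $|\mathbf T|\le1$, the dependence is basic. Otherwise choose distinct $c,c'\in\mathbf T$ and apply (C), which has width $d$. Its last two premises belong to $\mathcal I(\mathcal G_{m,d})$. The alternatives about $X,Y$ are refuted by induction.

Each alternative about $c,c'$ conditions on a proper subset of $\mathbf P=\mathrm{adj}(c)$. The pair $c,c'$ stays adjacent until level $d$, so these queries were already posed and found dependent. The rule therefore derives $X\not\perp Y\mid\mathbf S$. ∎
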